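# Finite-Frequency Model Order Reduction over Several Bands with a Twice-the-Tail Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized frequency-dependent balanced truncation (PFDBT) of Du and Benner gives real reduced models with an in-band error bound on one low- or high-frequency band. They left the middle-frequency case open. We treat a real linear system with $m$ inputs and $p$ outputs on any symmetric union of $k$ closed bands that contains no pole. Two parameter-free Gramians define singular values $\sigma_1\ge\sigma_2\ge\cdots$, and no model of order $\ell$ has in-band error below $\sigma_{\ell+1}$. For every $r$ we construct a real model of order at most $r+8(k-1)\max(m,p)$ with in-band error at most $2\sum_{i>r}\sigma_i$. The constants do not depend on the positions or widths of the bands, and any such bound needs at least $(k-1)\min(m,p)$ additional states. For one band there are no additional states. The bound is then at most $1.21$ times the upper type PFDBT bound for every admissible parameter, and it can be smaller by an arbitrary factor. The model need not be stable. If it is improper, an arbitrarily small in-band perturbation makes it proper.

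## I. Introduction

### A. Problem Formulation

Model order reduction (MOR) replaces a large dynamical system by a small one with nearly the same input-output behavior. When the inputs are confined to known frequency bands, accuracy is needed only there. Consider the system

$$\dot x=Ax+Bu,\quad y=Cx+Du,\qquad G(s)=C(sI-A)^{-1}B+D,\tag{1}$$

with real matrices, $n$ states, $m$ inputs and $p$ outputs.

Regard the frequency axis as the circle $\mathbb R\cup\{\infty\}$. Throughout, $\Omega=-\Omega$ is a proper subset of this circle that consists of $k$ disjoint closed arcs of positive length, called bands. We assume that $A$ has no eigenvalue in $E=\jmath\Omega$. Stability of $A$ is not assumed. Table I lists the usual cases. Since $\Omega$ is symmetric, a middle-frequency range counts as two bands.

**Table I.** Common frequency sets.

| Type | $\Omega$ | $k$ |
|---|---|---|
| Low frequency (LF) | $\lvert\omega\rvert\le\varpi$ | 1 |
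| High frequency (HF) | $\lvert\omega\rvert\ge\varpi$ | 1 |
| Middle frequency (MF) | $0<\varpi_1\le\lvert\omega\rvert\le\varpi_2$ | 2 |

The finite-frequency MOR problem concerns the quantities

$$\|F\|_\Omega=\sup_{\omega\in\Omega}\sigma_{\max}(F(\jmath\omega)),\qquad \mathcal E_\ell(G)=\inf\|G-\hat G\|_\Omega ,\tag{2}$$

where the infimum is over real systems $\hat G$ of the form (1) with at most $\ell$ states.

Allowing improper real rational $\hat G$ of McMillan degree at most $\ell$ does not change $\mathcal E_\ell$. Indeed, such a $\hat G$ has finite error only if $\Omega$ is bounded. Then $\hat G(s/(1+\eta s))$ is proper for small $\eta>0$, has the same degree, and tends to $\hat G$ uniformly on $E$ as $\eta\to0$.

### B. Literature Review

On the entire axis, balanced truncation of a stable system has error at most twice the sum of the discarded Hankel singular values [3], [4], [5]. Hankel norm approximation with a suitable feedthrough halves this bound [5]. Gawronski and Juang [6] restricted the Gramian integrals to the bands of interest. Their method comes without an a priori bound for (2), and modifications such as [7] bound the error over the entire axis.

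The closest work is that of Du and Benner [1]. Their PFDBT applies balanced truncation after a Möbius map depending on a parameter $\rho$. For LF and HF ranges they prove

$$\|G-G_r\|_\Omega\le 2(\rho^2+\varpi^2)^{1/2}\sum_{i>r}\sigma_i(\rho),\tag{3}$$

where $\sigma_i(\rho)$ are the Hankel singular values of the mapped system. They pose two further problems: choosing the best $\rho$, and obtaining real models with an MF error bound. Their companion paper [2] gives another bound on one interval. Balanced truncation with more general conformal maps is studied in [8].

In approximation theory, the Carathéodory–Fejér and Faber methods [10], [11] transfer the Adamyan–Arov–Krein (AAK) theorem [9] to one interval. For $k=1$, our construction amounts to combining these methods with Glover's estimates, and we claim no new idea for that case. Prokhorov [12] extended the AAK theorem to scalar functions on multiply connected domains, at the cost of additional poles. His approximants are meromorphic in the domain rather than rational. Recent work with Hankel operators in this direction concerns asymptotic rates [13], [14]. We know of no earlier tail bound for (2) on several bands with an absolute constant and only an additive increase of the order.

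### C. Contributions and Structure

The contributions are as follows.

1. For $k$ bands we construct real models of order at most $r+\delta$, where $\delta\le8(k-1)\max(m,p)$, with error at most $2\sum_{i>r}\sigma_i$. The same singular values bound the error of every reduced model from below. The case $k=2$ gives real models with an MF error bound, at the price of a fixed number of additional states.
2. The same models satisfy the bound with constant $4$ in terms of the unmodified Gawronski–Juang singular values.
3. For LF and HF ranges, $\delta=0$. Without a parameter search, the bound is at most $(1+\sqrt2)/2$ times the best value of (3) for the upper type mappings of [1]. It can be arbitrarily smaller.
4. The constant $2$ is sharp for $k=1$. A bound that is uniform over the positions and widths of the bands needs $\delta\ge(k-1)\min(m,p)$.

Section II introduces the Gramians and proves the key existence theorem for all-pass functions. Section III gives the algorithm and the error bounds. Section IV contains examples, and Section V concludes.

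**Notation.** We write $F^\sim(s)=F(-\bar s)^*$. The McMillan degree $\deg F$ includes poles at infinity. For an operator $H$, $\sigma_i(H)$ are its singular values and $\|H\|_1$ is their sum. Put

$$q=\max(m,p),\quad \mu=\min(m,p),\quad g=k-1,\quad 
\hat g=\begin{cases}g&\text{if }0\in\Omega\text{ or }\infty\in\Omega,\\ g+1&\text{otherwise,}\end{cases}$$

$$N=(g+\hat g)q,\qquad \delta=2N+2g\mu .\tag{4}$$

A single symmetric band contains $0$ or $\infty$, so $\delta=0$ for $k=1$. For $k\ge2$ we have $\delta\le(6k-4)q\le8(k-1)q$.

## II. Band Gramians and All-Pass Functions on Two Sheets

We first collect the classical tools. We then identify the Gramians with a Hankel operator and construct the all-pass function on which the reduction rests.

### A. Introduction of the Slit Domain and Its Hardy Space

Let the $l$-th band run from $a_l$ to $b_l$ in the direction of increasing $\omega$. By symmetry, these edges are finite and $\{b_l\}=\{-a_l\}$. Define

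$$\psi(s)=\pm\prod_{l=1}^k\frac{s-\jmath a_l}{s-\jmath b_l},$$

with the minus sign exactly when $\infty\in\Omega$. The zeros and poles of $\psi$ interlace on the imaginary axis. Hence $\operatorname{Im}\psi$ has constant and opposite signs in the open left and right half-planes, and $\psi^{-1}([-\infty,0])=E$. On the slit domain $\mathcal D=(\mathbb C\cup\{\infty\})\setminus E$ take the principal branch $\gamma=\psi^{1/4}$ and put

$$\phi=\gamma^2,\qquad\lambda=\gamma+\gamma^{-1},\qquad\kappa=\jmath(\gamma-\gamma^{-1}),\qquad\theta=\frac\kappa\lambda=\jmath\,\frac{\phi-1}{\phi+1}.$$

The function $\lambda$ has no zeros in $\mathcal D$, and $\theta$ maps $\mathcal D$ onto the unit disc with multiplicity $k$. The zeros $t_1,\dots,t_k$ of $\theta$ are simple, with one in each gap between the slits.

Let $\mathcal X$ be the compact Riemann surface of $\phi^2=\psi(s)$. It has genus $g$. We identify $\mathcal D$ with the sheet $\operatorname{Re}\phi>0$ and call the other sheet $\mathcal D'$. Their common boundary $\Gamma$ consists of both sides of all slits. On $\Gamma$,

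$$\bar\gamma=\jmath\varsigma\gamma,\qquad\bar\lambda=\varsigma\kappa,\qquad\bar\kappa=\varsigma\lambda,\tag{5}$$

where $\varsigma=1$ on one side of the imaginary axis and $\varsigma=-1$ on the other.

The maps $\iota(s,\phi)=(-\bar s,-\bar\phi)$ and $\mathsf c(s,\phi)=(\bar s,1/\bar\phi)$ are commuting antiholomorphic involutions of $\mathcal X$. The first fixes $\Gamma$ pointwise and exchanges the sheets. The second preserves each sheet. Let $\mathbb F$ be the field of meromorphic functions on $\mathcal X$, and set

$$F^\#(x)=F(\iota x)^*,\qquad F^{\mathsf c}(x)=\overline{F(\mathsf cx)}.$$

We call $F$ *real* if $F^{\mathsf c}=F$. For rational functions of $s$ this is the usual notion. The functions $\lambda,\kappa,\theta$ are real.

Let $L^2=L^2(\Gamma,|ds|)$ and let $H_+\subset L^2$ be the Smirnov class $E^2(\mathcal D)$. Thus $f\in H_+$ if $(f\circ\chi)\sqrt{\chi'}$ lies in the Hardy space of a bounded domain with analytic boundary, which $\chi$ maps conformally onto $\mathcal D$. In particular, $H_+$ contains every holomorphic function on $\mathcal D$ that is $O(1/s)$ at infinity and is bounded except for inverse fourth-root growth at the band edges. We use the same symbols for vector-valued spaces.

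Let $\mathbb P_\pm$ be the orthogonal projections onto $H_+$ and $H_-=H_+^\perp$. The Hankel operator with symbol $F$ is $H_F=\mathbb P_-F|_{H_+}$.

**Lemma 2.1** (Hardy space facts; see [15], [16]).

a) $H_-=\varsigma\overline{H_+}$. Cauchy's formula holds in $H_+$, and $\int_\Gamma fh\,ds=0$ for $f,h\in H_+$.

b) Let $F$ be meromorphic in $\mathcal D$ and bounded near $\Gamma$. Then $\operatorname{rank}H_F$ is the number of poles of $F$ in $\mathcal D$, counted with McMillan multiplicity.

c) Hardy class functions on the two sides of an analytic arc that have equal boundary values continue each other holomorphically.

**Lemma 2.2** (Vector bundle facts; see [17]). Let $V$ be a holomorphic vector bundle on $\mathcal X$.

a) Each $\mathbb F$-subspace of meromorphic sections spans a subbundle. Degrees are additive in exact sequences, and the degrees of the subbundles of $V$ are bounded above.

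b) The line subbundle spanned by a meromorphic section $v\ne0$ has degree $\sum_x\operatorname{ord}_xv$.

c) (Riemann–Roch.) For a divisor $\mathfrak d$, the meromorphic sections with $\operatorname{ord}_xv\ge-\mathfrak d_x$ for all $x$ form a space of dimension at least $\deg V+(\deg\mathfrak d+1-g)\operatorname{rank}V$.

### B. Band Gramians and the Hankel Operator

**Definition 2.3** (Band Gramians). With $w(\omega)=\prod_l|(\omega-a_l)/(\omega-b_l)|^{1/2}$, put

$$P=\frac1{2\pi}\int_\Omega(\jmath\omega I-A)^{-1}BB^T(\jmath\omega I-A)^{-*}\,w(\omega)\,d\omega,$$

$$Q=\frac1{2\pi}\int_\Omega(\jmath\omega I-A)^{-*}C^TC(\jmath\omega I-A)^{-1}\,\frac{d\omega}{w(\omega)}.$$

The *band singular values* $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $PQ$. We set $\sigma_i=0$ for $i>n$. Replacing $w$ by $1$ gives the values $\sigma_i^{\rm GJ}$ of [6].

**Proposition 2.4.** The following statements hold.

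a) $\sigma_i=\sigma_i(H_G)$.

b) $\sigma_i^{\rm GJ}\le\sigma_i\le2\sigma_i^{\rm GJ}$.

c) $\|G-R\|_\Omega\ge\sigma_{\ell+1}$ for every rational $R$, real or complex, with $\deg R\le\ell$.

*Proof.* a) By Lemma 2.1a, $H_G$ has the same singular values as the bilinear form

$$\int_\Gamma h^TGf\,ds=2\pi\jmath\sum_{i,i'}C_i\,h_i(A)f_{i'}(A)\,B_{i'},\qquad f,h\in H_+ .\tag{6}$$

Here $C_i$ are the rows of $C$ and $B_{i'}$ are the columns of $B$. Write $h_i(A)f_{i'}(A)=(h_i/\gamma)(A)\,(\gamma f_{i'})(A)$ and express both factors by Cauchy's formula. This is allowed because the difference quotients $(\gamma^{\pm1}(s)-\gamma^{\pm1}(s_0))/(s-s_0)$ lie in $H_+$.

Let the subscripts $\pm$ denote boundary values on the two sides of $E$, and put

$$Uf=\frac{\gamma_+f_+-\gamma_-f_-}{|\gamma|},\qquad U'h=|\gamma|\Big(\frac{h_+}{\gamma_+}-\frac{h_-}{\gamma_-}\Big).$$

Since $|\gamma|^2=w$, the form (6) equals, up to a unimodular constant,

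$$\frac1{2\pi}\iint_{\Omega\times\Omega}(U'h)(\omega)^T\,C(\jmath\omega I-A)^{-1}(\jmath\nu I-A)^{-1}B\,(Uf)(\nu)\sqrt{\frac{w(\nu)}{w(\omega)}}\;d\nu\,d\omega .$$

The integral operator in this formula has singular values $\sigma_i$. It remains to show that $U,U':H_+\to L^2(\Omega)$ are unitary.

For scalar $f$, (5) gives $|Uf|^2=|f_+|^2+|f_-|^2\pm2\operatorname{Im}(f_+\bar f_-)$, with the same sign on all bands. The last term has integral zero, by Lemma 2.1a applied to $f$ and $f^\sim\in H_+$. So $U$ is an isometry. Its range contains each smooth $u$ supported away from the edges and from $\infty$: take for $f$ the Cauchy integral of $|\gamma|u$, divided by $\gamma$. Hence $U$ is unitary. The same proof applies to $U'$.

b) Repeat the computation with $\gamma$ replaced by $1$. Both $U$ and $U'$ become $U_0f=f_+-f_-$, and $\|U_0f\|^2\le2\|f\|^2$. Since $f$ is the Cauchy integral of $U_0f$, its restrictions to the two half-planes are, up to sign, the two orthogonal Hardy components of $U_0f$. Therefore

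$$\|U_0f\|^2=\int_{\mathbb R}(|f_+|^2+|f_-|^2)\,d\omega\ge\|f\|^2 .$$

As before, $U_0$ is onto. The two norm estimates give b).

c) We may assume that $R$ is bounded on $E$. Then $\operatorname{rank}H_R\le\ell$ and $\|H_G-H_R\|\le\|G-R\|_\Omega$. ∎

### C. All-Pass Functions with Small Defect

In this subsection, $F$ is a real rational $q\times q$ function that is bounded on $E$.

**Definition 2.5** (Defect). A matrix $\Phi\in\mathbb F^{q\times q}$ is *all-pass* if $\Phi^\#\Phi=I$, that is, if it is unitary on $\Gamma$. Put $K=H_{F-\Phi}:H_+\to H_-$ and

$$\mathcal M=\ker K+\Phi^*\ker K^*\subset L^2 .$$

The *defect* of $\Phi$ is the codimension of $\mathcal M$ in $L^2$.

The space $\mathcal M$ is closed and has finite codimension. Indeed, $H_\Phi$ and $H_{\Phi^*}=H_{\Phi^\#}$ have finite rank, so $\mathbb P_-\Phi^*|_{H_-}$ is Fredholm. The block triangular map $(f,h)\mapsto f+\Phi^*h$ on $H_+\oplus H_-$ is then Fredholm, and so is its restriction to $\ker K\oplus\ker K^*$.

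**Theorem 2.6.** There is a real all-pass $\Phi$ with defect at most $N$.

The proof treats $\Phi$ as an isotropic subspace, in the spirit of Ball and Helton [18]. It improves this subspace by exchanging one line at a time. That idea is borrowed from the theory of small zeros of quadratic forms [19].

*Proof.* We attach an integer, bounded above, to each real all-pass function. We show that it can be increased whenever the defect exceeds $N$. Starting from $\Phi=I$, this proves the theorem.

*Step 1: the integer.* Let $\mathcal O_x$ be the ring of holomorphic germs at $x\in\mathcal X$. Define a bundle $V$ of rank $2q$ by its modules $V_x$ of germs of sections. A meromorphic germ $v=(v_1,v_2)$ belongs to $V_x$ if

$$\begin{aligned}
&v_1,\ v_2-Fv_1\in\mathcal O_x^q&&\text{for }x\in\mathcal D,\\
&v_1,\ v_2\in\mathcal O_x^q&&\text{for }x\in\Gamma,\\
&v_1-F^\#v_2,\ v_2\in\mathcal O_x^q&&\text{for }x\in\mathcal D'.
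\end{aligned}$$

The meromorphic sections of $V$ are the elements of $\mathbb F^{2q}$. The definition is invariant under $\mathsf c$.

Put $[v,v']=v_1'^{\#}v_1-v_2'^{\#}v_2$. For $v=(\alpha,F\alpha+\beta)$ and $v'=(F^\#\beta'+\alpha',\beta')$ we find $[v,v']=\alpha'^{\#}\alpha-\beta'^{\#}\beta$. Hence the form pairs $V_x$ and $V_{\iota x}$ perfectly:

$$v\in V_x\iff[v,v']\in\mathcal O_x\ \text{ for all }v'\in V_{\iota x}.\tag{7}$$

The graph $S=\{(f,\Phi f):f\in\mathbb F^q\}$ of an all-pass function is a $q$-dimensional isotropic subspace. Conversely, every such subspace is the graph of an all-pass function, since $v_2^\#v_2=0$ forces $v_2=0$. Our integer is the degree of the subbundle $S\subset V$. It is bounded above by Lemma 2.2a.

*Step 2: a large defect gives a line of large degree in $V/S$.* Put $M=F-\Phi$. The map $\Lambda v=v_1-\Phi^\#v_2$ has kernel $S$, and the definition of $V_x$ gives

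$$\Lambda V_x=\begin{cases}\Phi^\#(M\mathcal O_x^q+\mathcal O_x^q),&x\in\mathcal D,\\ \mathcal O_x^q,&x\in\Gamma,\\ M^\#\mathcal O_x^q+\mathcal O_x^q,&x\in\mathcal D'.\end{cases}\tag{8}$$

Let $z\in\mathcal M^\perp$. Then $z\in H_-\oplus\operatorname{ran}K^*$ and $\Phi z\in H_+\oplus\operatorname{ran}K$. Hence, on $\Gamma$,

$$z=\Phi^\#(Mf+f')=M^\#h+h',\qquad f,f'\in H_+,\quad h,h'\in H_- .\tag{9}$$

The first expression extends $\tilde z=z/\lambda$ meromorphically to $\mathcal D$. If $h=\varsigma\bar h_0$ with $h_0\in H_+$, then $h/\lambda=\overline{h_0/\kappa}$ by (5). This extends to $\mathcal D'$ by reflection through $\iota$. So the second expression extends $\tilde z$ to $\mathcal D'$.

Let $\infty_1,\infty_2$ be the points of $\mathcal X$ over $s=\infty$. The differentials

$$\lambda^2ds=(1+\phi)^2\phi^{-1}ds,\qquad\kappa^2ds=-(1-\phi)^2\phi^{-1}ds$$

are regular and nonzero on $\Gamma$, including the band edges, except for double poles at $\infty_1,\infty_2$ when $\infty\in\Omega$. Lemma 2.1c therefore shows that $\tilde z$ is holomorphic across $\Gamma$ and vanishes at these exceptional points. Thus $\tilde z\in\mathbb F^q$.

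Comparing (8) and (9), the class of $y=(\tilde z,0)$ in $V/S$ has order at least $-\Delta_x$ at every $x$, where

$$\Delta=\iota t_1+\dots+\iota t_k-\infty_1-\infty_2,\qquad\deg\Delta=g-1 .$$

Now suppose that $\dim\mathcal M^\perp>N$. This space is invariant under $z\mapsto z^{\mathsf c}$, so its real elements form a real vector space of dimension greater than $N$. Choose $g+\hat g$ distinct points $s>0$ of $\mathcal D$ at which $F,\Phi,\Phi^\#$ are regular. For real $z$, vanishing of $\tilde z$ at these points imposes $N$ real linear conditions. There is a nonzero solution. By Lemma 2.2b, the corresponding real vector $y\notin S$ spans a line in $V/S$ of degree

$$d\ge g+\hat g-(g-1)=\hat g+1.\tag{10}$$

*Step 3: such a line gives a better all-pass function.* Choose a real $u\in S$ with $[u,y]=1$. After replacing $y$ by $y-\frac12[y,y]u$, we have $[y,y]=0$. Put

$$S_0=\{v\in S:[v,y]=0\},\qquad W=S_0^\perp/S_0=(S+\mathbb Fy)/S_0 .$$

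The bundle $W$ has rank two, with meromorphic basis $y,u$. The germs of $S_0$ form a direct summand of $V_x$, so the perfect pairing (7) descends to $W$.

Let $o_x$ be the order of $y$ at $x$ in $V/S$. Then $\sum_xo_x=d$. By the perfect pairing, $u$ has order $-o_{\iota x}$ at $x$ in $W$. Consequently,

$$\deg(S/S_0)=-d,\qquad\deg W=0 .$$

If $t$ is a local coordinate at $x$, then $W_x$ has a basis $t^{-o_x}(y+\tau_xu)$, $t^{o_{\iota x}}u$ for some meromorphic germ $\tau_x$. Pairing the first basis vectors at $x$ and $\iota x$ gives

$$\operatorname{ord}_x(\tau_x+\tau_{\iota x}^\#)\ge o_x+o_{\iota x}.\tag{11}$$

We next choose a divisor $\mathfrak d$, invariant under $\iota$ and $\mathsf c$, with

$$d+g\le\deg\mathfrak d<2d.\tag{12}$$

If $\Omega$ contains $0$ or $\infty$, a point of $\Gamma$ over that frequency is fixed by both involutions. We take $d+g$ times this point. Otherwise $d\ge g+2$ by (10). We then take a multiple of $x_0+\iota x_0$ of degree $d+g$ or $d+g+1$, where $x_0\in\mathcal D$ is the point $s=1$. In both cases (12) holds.

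Let $\mathcal L$ be the space of sections $v=\alpha y+\beta u$ of $W$ with $\operatorname{ord}_xv\ge o_x-\mathfrak d_x$ for all $x$. By Riemann–Roch,

$$\dim\mathcal L\ge2(\deg\mathfrak d-d+1-g)>0 .$$

In the local bases, membership in $\mathcal L$ means that, for all $x$,

$$\operatorname{ord}_x\alpha\ge-\mathfrak d_x,\qquad\operatorname{ord}_x(\beta-\alpha\tau_x)\ge o_x+o_{\iota x}-\mathfrak d_x .\tag{13}$$

Apply $\#$ to (13) at $\iota x$, and use (11) in the identity

$$\beta^\#+\alpha^\#\tau_x=(\beta-\alpha\tau_{\iota x})^\#+\alpha^\#(\tau_x+\tau_{\iota x}^\#).$$

It follows that $\mathcal L$ is invariant under $(\alpha,\beta)\mapsto(\alpha^\#,-\beta^\#)$. It is also invariant under $\mathsf c$, and the two involutions commute. The first one therefore has an eigenvector among the real elements of $\mathcal L$. This is a real $v\neq0$ with $\alpha^\#=\pm\alpha$ and $\beta^\#=\mp\beta$. Hence

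$$[v,v]=\beta^\#\alpha+\alpha^\#\beta=0 .$$

Thus $S'=S_0+\mathbb Fv$ is isotropic, has dimension $q$, and is invariant under $\mathsf c$. It is the graph of a real all-pass function. By (12),

$$\deg S'\ge\deg S_0+d-\deg\mathfrak d>\deg S_0-d=\deg S .\qquad∎$$

The defect controls both the poles of $F-\Phi$ on the first sheet and the size of the poles of $\Phi$ on the second. Part b) below extends Glover's estimate for the anticausal part of a Hankel norm approximant [5].

**Proposition 2.7.** Let $\Phi$ be all-pass with defect at most $N$, and put $H=H_F$. Then

a) $\operatorname{rank}H_{F-\Phi}\le N+\#\{i:\sigma_i(H)>1\}$;

b) $\|H_{\Phi^*}\|_1\le N+\sum_{\sigma_i(H)<1}\sigma_i(H)$.

*Proof.* a) Put $\mathcal A=H_+\cap\Phi^*\ker K^*$. The space $H_+\cap\mathcal M=\ker K+\mathcal A$ has codimension at most $N$ in $H_+$. Hence $\operatorname{rank}K\le N+\operatorname{rank}K|_{\mathcal A}$.

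For $f\in\mathcal A$ we have $Hf=Kf+\Phi f$. The two terms are orthogonal because $\Phi f\in\ker K^*$, so

$$\|Hf\|^2=\|Kf\|^2+\|f\|^2 .$$

Thus $H$ strictly increases norms on a complement of $\mathcal A\cap\ker K$ in $\mathcal A$. The dimension of this complement is at most $\#\{i:\sigma_i(H)>1\}$.

b) Write each $v\in H_-\cap\mathcal M$ as $v=f+\Phi^*h$, with $f\in\ker K$ and $h\in\ker K^*$ chosen linearly in $v$. Then $\mathbb P_-\Phi f=Hf$ and $\mathbb P_+\Phi^*h=H^*h$. Since $\mathbb P_+v=0$, we get $f=-H^*h$. With $Z=HH^*$,

$$\|v\|^2=\|h\|^2-\|H^*h\|^2=\langle(I-Z)h,h\rangle,$$

$$\|H_{\Phi^*}^*v\|^2=\|\mathbb P_+\Phi f\|^2=\|f\|^2-\|Hf\|^2=\langle Z(I-Z)h,h\rangle .$$

For $0<\tau<1$ this yields

$$\|H_{\Phi^*}^*v\|^2-\tau^2\|v\|^2=\langle(Z-\tau^2I)(I-Z)h,h\rangle .$$

The right side is nonpositive if $h$ is orthogonal to the eigenvectors of $Z$ with eigenvalues in $(\tau^2,1)$. By the min–max principle,

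$$\#\{i:\sigma_i(H_{\Phi^*})>\tau\}\le N+\#\{i:\tau<\sigma_i(H)<1\}.$$

Since $\|H_{\Phi^*}\|\le1$, integration over $0<\tau<1$ gives b). ∎

## III. Multi-Band Hankel Norm Approximation

We first recall the standard bound and transfer it to $\Omega$ in a way that multiplies the order by $k$. The main algorithm uses this transfer only with $r=0$, and so avoids the factor $k$.

### A. Review of the Standard Hankel Norm Approximation

**Lemma 3.1** (Glover [5, Sec. 9], after a bilinear transformation). Consider a real Schur stable system with Hankel singular values $h_1\ge h_2\ge\cdots$. For each $r\ge0$ there is a real Schur stable system of order at most $r$, with a suitable feedthrough, whose $H_\infty$ distance from it is at most $\sum_{i>r}h_i$.

Passing from a multiply connected domain to the disc through a map such as $\theta$ is a known device; see [20]. It gives the following consequence.

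**Lemma 3.2.** Let $F$ be a real rational function of size $p\times m$ or $m\times p$, bounded on $E$. For each $r\ge0$ there is a real rational $R$ with

$$\deg R\le kr+2g\mu,\qquad\|F-R\|_\Omega\le2\sum_{i>r}\sigma_i(H_F).$$

*Proof.* We treat size $p\times m$. Let $\nu$ be the real monic polynomial whose roots are the finite $t_l$. The functions $f=\kappa\xi/\nu$, with $\xi$ a polynomial of degree at most $g$, form a $k$-dimensional subspace of $H_+$. By (5), and since $\nu^\sim=\pm\nu$, we have $\theta\bar f=\pm\varsigma\kappa\xi^\sim/\nu$ on $\Gamma$. Hence $\bar\theta f\in H_-$. Since $\theta H_+$ has codimension $k$ in $H_+$, this subspace is $H_+\ominus\theta H_+$.

Choose a real orthonormal basis $e_l=\kappa\xi_l/\nu$ of it. Put $\xi=(\xi_1,\dots,\xi_k)$ and $\Xi_m=\xi\otimes I_m$. The $\xi_l$ have no common zero, and $\xi\xi^\sim$ has degree $2g$. The spaces $\bigcap_{i\ge0}\theta^iH_+$ and $\bigcap_{i\ge0}\bar\theta^iH_-$ are zero. Therefore the functions $\theta^ie_l$, $i\in\mathbb Z$, form an orthonormal basis of $L^2$, and those with $i\ge0$ span $H_+$.

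Multiplication by $F$ commutes with multiplication by $\theta$. In this basis it is therefore a block Laurent operator. Its bounded $kp\times km$ symbol $\mathbf F$ has real Fourier coefficients and satisfies

$$\Xi_p\,\mathbf F(\theta)=F\,\Xi_m\quad\text{on }\Gamma.\tag{14}$$

The Hankel operator of $\mathbf F$ is unitarily equivalent to $H_F$. So the part $\mathbf F_-$ with negative Fourier indices is a real Schur stable system with Hankel singular values $\sigma_i(H_F)$. Let $\mathbf F_r$ be its approximant from Lemma 3.1, and put $\mathbf E=\mathbf F_--\mathbf F_r$. Define

$$Y=\frac{\Xi_p\,[\mathbf E(\theta)+\mathbf E(-1/\theta)]\,\Xi_m^\sim}{\xi\xi^\sim},\qquad R=F-Y .$$

Replacing $\phi$ by $-\phi$ replaces $\theta$ by $-1/\theta$. Hence $Y$ is a real rational function of $s$. On $E$ we have $\xi^\sim=\xi^*$ and $|\theta|=1$, so $\|Y\|_\Omega\le2\sum_{i>r}\sigma_i(H_F)$.

By (14),

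$$R=\frac{\Xi_p\,[(\mathbf F-\mathbf F_-)(\theta)+\mathbf F_r(\theta)-\mathbf E(-1/\theta)]\,\Xi_m^\sim}{\xi\xi^\sim}$$

on $\Gamma$, and hence in $\mathcal D$ by uniqueness of boundary values. The first and third terms in the bracket are bounded and holomorphic in $\mathcal D$. The second has at most $kr$ poles there.

Holomorphic factors do not increase a local McMillan degree; at infinity we first divide $\xi$ by $s^g$. By the Smith–McMillan form, each of the $2g$ zeros of $\xi\xi^\sim$ adds at most $\mu$ to the degree. Finally, $R$ is bounded on $E$. This proves the degree bound. ∎

### B. Multi-Band Reduction (General Case, Including MF)

---

**Algorithm 1.** Multi-band Hankel norm approximation

**Input:** the system (1), the set $\Omega$, and an integer $r\ge0$.

**Step 1.** Compute the band singular values and put $\epsilon=\sigma_{r+N+1}$. If $\epsilon=0$, return a minimal realization of $G$.

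**Step 2.** Pad $G/\epsilon$ with zeros to a $q\times q$ function $F$. Start from $\Phi=I$ and repeat the exchange in the proof of Theorem 2.6 until the defect is at most $N$.

**Step 3.** For $s\in\mathcal D$, let $\Phi_1(s)$ and $\Phi_2(s)$ be the leading $p\times m$ blocks of $\Phi(s,\phi(s))$ and $\Phi(s,-\phi(s))$. Let $G_2$ be the sum of the principal parts of $\epsilon\Phi_2$ in $\mathcal D$, and put

$$G_1=G-\epsilon(\Phi_1+\Phi_2)+G_2 .$$

**Step 4.** Apply Lemma 3.2 with $r=0$ to $G_2^\sim$, and call the result $G_3$.

**Output:** $\hat G=G_1-G_3^\sim$.

---

**Theorem 3.3** (Multi-band error bound). Let $\Omega$ be a symmetric union of $k$ bands as in Section I.A. Let (1) be real, with no eigenvalue of $A$ in $\jmath\Omega$, and let $\delta\le8(k-1)\max(m,p)$ be given by (4). For every $r\ge0$, Algorithm 1 returns a real rational function with

$$\deg\hat G\le r+\delta,\qquad\|G-\hat G\|_\Omega\le2\sum_{i>r}\sigma_i\le4\sum_{i>r}\sigma_i^{\rm GJ}.\tag{15}$$

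Consequently, for every $\ell\ge\delta$,

$$\sigma_{\ell+1}\le\mathcal E_\ell(G)\le2\sum_{i>\ell-\delta}\sigma_i .\tag{16}$$

*Proof.* If $\epsilon=0$, then $\deg G=\operatorname{rank}H_G\le r+N$, and (15) is clear. Assume $\epsilon>0$. By Proposition 2.4a, $\sigma_i(H_F)=\sigma_i/\epsilon$.

The sum $\Phi_1+\Phi_2$ is symmetric in the two sheets, so it is a rational function of $s$. It is real, and $\|\Phi_1+\Phi_2\|_\Omega\le2$ because $\Phi$ is unitary on $\Gamma$. Thus $G_1$ and $G_2$ are real, rational, and bounded on $E$.

In $\mathcal D$, the function $G_1$ differs from $G-\epsilon\Phi_1$ by a holomorphic function. Moreover, $G-\epsilon\Phi_1$ is a block of $\epsilon(F-\Phi)$. At most $r+N$ of the $\sigma_i$ exceed $\epsilon$. Lemma 2.1b and Proposition 2.7a therefore give $\deg G_1\le r+2N$. Since $\deg G_3\le2g\mu$, we obtain $\deg\hat G\le r+\delta$.

On $\mathcal D$, the leading $m\times p$ block of $\Phi^\#$ is $\Phi_2^\sim$. The difference $\epsilon\Phi_2^\sim-G_2^\sim$ is bounded and holomorphic there. So $H_{G_2^\sim}$ is a block of $\epsilon H_{\Phi^*}$, and Proposition 2.7b gives

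$$\|H_{G_2^\sim}\|_1\le N\epsilon+\sum_{i>r+N+1}\sigma_i .$$

Now $G-\hat G=\epsilon(\Phi_1+\Phi_2)-(G_2^\sim-G_3)^\sim$. By Lemma 3.2,

$$\|G-\hat G\|_\Omega\le2(N+1)\sigma_{r+N+1}+2\sum_{i>r+N+1}\sigma_i\le2\sum_{i>r}\sigma_i .$$

Proposition 2.4b completes (15). Proposition 2.4c and the observation after (2) give (16). ∎

**Remark 3.4.** For an MF range, $\delta=6q+2\mu$. This equals $8$ for a single-input single-output system, whatever $n$, $r$, $\varpi_1$ and $\varpi_2$ are. For any $\Omega$, Lemma 3.2 applied to $G$ attains the same error bound with degree at most $kr+2g\mu$. That is the smaller degree when $r$ is small.

**Remark 3.5.** By Proposition 2.4c, the error in (15) is also at most $2\sum_{\ell\ge r}\mathcal E_\ell(G)$. The bound is thus controlled by the best errors attainable on $\Omega$ itself. Example 4.1 shows that (3) does not have this property.

**Remark 3.6.** Like PFDBT, the algorithm does not guarantee stability. It is not a truncation of a balanced realization. In particular, (15) makes no claim about the model produced by the Gawronski–Juang truncation.

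### C. Comparison with PFDBT (LF and HF Cases)

Put $R_\rho=(\rho^2+\varpi^2)^{1/2}$. The upper type mapped systems of [1] have the transfer functions

$$R_\rho^{-1}G(\rho-R_\rho/\zeta)\quad\text{(LF)},\qquad R_\rho^{-1}G(R_\rho\zeta-\rho)\quad\text{(HF)}.$$

The parameter $\rho$ is admissible if the mapped state matrix is Schur stable.

**Theorem 3.7.** For an LF or HF range, Algorithm 1 returns a model of degree at most $r$. For every admissible $\rho$ of the upper type mapping and every $i$,

$$\sigma_i\le\frac{1+\sqrt2}{2}\,R_\rho\,\sigma_i(\rho).$$

Hence $2\sum_{i>r}\sigma_i$ is at most $(1+\sqrt2)/2<1.21$ times the infimum of the bound (3) over these $\rho$.

*Proof.* The degree bound holds because $\delta=0$. The set $|\zeta|<1$ corresponds to a disc $\mathcal D_\rho\subset\mathcal D$ on the Riemann sphere. It contains the spectrum of $A$, and its boundary passes through $\pm\jmath\varpi$. By conformal invariance, $R_\rho\sigma_i(\rho)$ are the singular values of the form (6) on $E^2(\mathcal D_\rho)$. The right side of (6) is unchanged when $f$ and $h$ are restricted to $\mathcal D_\rho$. It therefore suffices to bound the squared norm of the restriction map $E^2(\mathcal D)\to E^2(\mathcal D_\rho)$.

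The map $z=\log\psi(s)$ sends $\mathcal D$ to the strip $|\operatorname{Im}z|<\pi$. It sends $\mathcal D_\rho$ to a strip $(\vartheta-1)\pi<\operatorname{Im}z<\vartheta\pi$ with $0\le\vartheta\le1$. By the Paley–Wiener theorem, the two squared norms are integrals of the same squared Fourier transform against the weights $u+u^{-1}$ and $u^\vartheta+u^{\vartheta-1}$. Here $u=e^{2\pi\tau}$, and $\tau$ is the Fourier variable. The second weight is convex in $\vartheta$. Using also the symmetry $u\leftrightarrow1/u$, its ratio to the first weight is at most

$$\sup_{u>0}\frac{u+1}{u+u^{-1}}=\frac{1+\sqrt2}2 .\qquad∎$$

## IV. Illustrating Examples

Three analytic examples show the possible gain over (3) and the limits of further improvement.

**Example 4.1** (Unbounded gain over PFDBT). Let $\Omega=[-1,1]$, fix $L\ge1$, and consider the real stable system

$$G(s)=\sum_{l=-L}^{L}\frac{\eta}{s-z_l},\qquad z_l=-\eta+2\jmath l,\qquad\eta\to0^+ .$$

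Each term with $l\ne0$ has a rank-one Hankel operator of norm $O(\eta)$. Hence the bound (15) is $O(\eta)$ for every $r\ge1$.

For the upper type mapping, admissibility requires $|\rho+\eta|>R_\rho$. For small $\eta$ this gives $\rho\eta\ge1/4$. The mapped system, multiplied by $R_\rho$, has a diagonal realization whose Gramians are the matrix

$$\left[\frac{R_\rho\eta}{(\rho-z_l)(\rho-\bar z_{l'})-R_\rho^2}\right]_{l,l'}$$

and its complex conjugate. The diagonal entries are at least

$$\frac{\rho\eta}{2\rho\eta+4L^2}\ge\frac1{2+16L^2}.$$

The other entries have modulus at most $R_\rho\eta/(2\rho)=O(\eta)$, uniformly in $\rho$. So $R_\rho\sigma_i(\rho)\ge(2+16L^2)^{-1}-O(\eta)$ for all $i\le2L+1$.

For each $1\le r\le2L$, the bound (3) thus stays above a positive constant for all admissible $\rho$, while (15) tends to zero.

**Example 4.2** (The constant $2$ is sharp for one band). Let $\Omega=[-1,1]$ and $G(s)=s/(1+\eta s)$. Since $\int_\Omega w\,d\omega=\int_\Omega w^{-1}d\omega=\pi$, Definition 2.3 gives $\sigma_1\le1/2$. On the other hand,

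$$\mathcal E_0(G)\ge\tfrac12|G(\jmath)-G(-\jmath)|=\frac1{1+\eta^2}.$$

Letting $\eta\to0$ shows that the constant $2$ in (16) cannot be lowered for $k=1$.

**Example 4.3** (Additional states are necessary). Let $k\ge2$. Fix a symmetric set of $g$ distinct frequencies $\omega_l$ outside $[-2,2]$, which includes $\infty$ if $g$ is odd. Let $\Omega$ consist of $[-1,1]$ and the bands $|\omega-\omega_l|\le\eta^2$. For $\omega_l=\infty$ use the band $|\omega|\ge\eta^{-2}$. With a fixed real $p\times m$ matrix $J$ of rank $\mu$, put

$$G=J\sum_{l=1}^gG_l,\qquad G_l(s)=\frac{\eta}{s+\eta-\jmath\omega_l},$$

where $G_l(s)=\eta s/(1+\eta s)$ if $\omega_l=\infty$. Direct integration gives $\sigma_1^{\rm GJ}(G_l)=O(\eta)$. By Proposition 2.4b and the triangle inequality, $\sum_i\sigma_i=\|H_G\|_1=O(\eta)$.

Fix distinct points $\nu_1,\dots,\nu_g\in[-1,1]$. For a system $R$ form the block Loewner matrix

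$$\mathbb L(R)=\left[\frac{R(\jmath\omega_l)-R(\jmath\nu_i)}{1-\nu_i/\omega_l}\right]_{l,i=1}^g .$$

By the resolvent identity, its rank is at most the order of $R$. Its norm is at most a fixed multiple of $\|R\|_\Omega$. As $\eta\to0$,

$$\mathbb L(G)\to\big[(1-\nu_i/\omega_l)^{-1}\big]\otimes J .$$

The limit has rank $g\mu$ by Cauchy's determinant formula. Hence $\mathcal E_\ell(G)$ stays above a positive constant for every $\ell<g\mu$.

An inequality $\mathcal E_{r+\delta'}(G)\le c\sum_{i>r}\sigma_i$ for all $r\ge0$, with $c$ and $\delta'$ depending only on $k,m,p$, therefore requires $\delta'\ge(k-1)\min(m,p)$. For square systems, the number of additional states in Theorem 3.3 is optimal within a factor of $8$.

## V. Conclusions and Future Work

A twice-the-tail error bound holds for real reduced models on every symmetric finite union of bands that contains no pole. It costs a number of additional states that depends only on the numbers of bands, inputs and outputs, up to the distinction in (4). The singular values come from two parameter-free Gramians and also bound the best possible error from below. The result covers the MF case left open in [1]. In the LF and HF cases it needs no additional states.

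Three questions remain. The first is the exact number of additional states, which lies between $(k-1)\min(m,p)$ and $\delta$. The second is whether they can be avoided when the constant may depend on $\Omega$. The third is a numerically reliable state-space implementation of Algorithm 1, which we have analyzed only in exact arithmetic.
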